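# A Self-Triggered Boundary Controller for Unstable Parabolic PDEs Converges Globally Without Prior Bounds but Is Destabilized by Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of the observer-based self-triggered control (STC) of Rathnayake and Diagne for reaction-diffusion PDEs. Their convergence theorem requires collocated sensing and a known $H^1$ bound on the initial state. For open-loop unstable plants, under their parameter conditions and with exact measurements, we show that neither is needed. The same rule, using its minimal waiting time whenever its dynamic variable is nonpositive, gives global exponential convergence in $L^2$ for both sensor locations. The proof rests on a lower bound for the observer state in terms of the observer error, with Hölder exponent arbitrarily close to one. For small decay rates we also obtain the optimal coefficient of the logarithmic waiting time. We then construct, from every initial state, an arbitrarily small and exponentially vanishing measurement noise that makes the solution unbounded. The critical noise decay rate for uniform convergence is found exactly when the dynamic variable leaks slowly, as in the published STC tuning, and within a factor of two otherwise. Their periodic event-triggered control (PETC), in contrast, is input-to-state stable.

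## I. Introduction

Event-triggered controllers change their input only when a test on the available signals calls for it [4]. In PETC the test is run on a clock. In STC there is no test between events: at each event the controller commits to the time of the next one. Under output feedback this is a delicate commitment, because the unknown observer error determines how far the plant will drift in the meantime.

For ODEs, self-triggered designs that tolerate disturbances bound the waiting time or assume known bounds on the uncertainty [5]–[7]. The infinite-dimensional STC designs in [8], [9] use the full state, and the recent observer-based theory in [11] monitors its trigger continuously. Rathnayake and Diagne [1] obtained an observer-based STC for a boundary-controlled parabolic PDE by inserting a prior bound on the observer error into the waiting time. Their theorem is therefore local, and it leaves out anti-collocated sensing. The hyperbolic design in [10] also assumes a prior bound.

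This contribution determines what that bound does for the rule of [1]. With exact measurements it is needed only to keep the first waiting time bounded. The apparent danger is an event at which the observer state is tiny and the observer error is not, since the controller would then wait too long. We prove that the PDE excludes such events. Global convergence follows for both sensor locations, with no cap on the later waiting times. The proof balances the cost of resolving $N$ modes against the decay $e^{-cN^2}$ of the others, an idea due to Lebeau and Robbiano [13].

With noise the dangerous events do occur, and the decay rate of the prior bound sets a threshold for the noise that can be tolerated. Our example hides an unstable mode from the sensor, as in false data injection [14], and adds a burst that charges the dynamic variable while leaving no trace in the observer state. Small perturbations are known to destroy the minimal dwell-time of some event-triggers [12]. Here the dwell-time survives and boundedness is lost.

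*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, $u[t]=u(\cdot,t)$, and $m_\pm=\max\{\pm m,0\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on the solution.

## II. Preliminaries and the Triggering Rules

Let $(\theta_1,\theta_2)$ be $(1,0)$ for anti-collocated sensing or $(0,1)$ for collocated sensing. The sensor is at $x_s=\theta_2$. For $\varepsilon,\lambda,q>0$ and $t\in(t_j,t_{j+1})$, with $t_0=0$, the plant is
$$u_t=\varepsilon u_{xx}+\lambda u,\quad \theta_1u_x(0,t)+\theta_2u(0,t)=0,\quad u_x(1,t)+qu(1,t)=U_j. \tag{1}$$
The sensor reads $u(x_s,t)+\xi(t)$, where the noise $\xi$ is measurable and locally bounded. Put $\tilde u=u-\hat u$ and $\tilde y=\tilde u(x_s,\cdot)+\xi$. With $\bar\lambda=\lambda/\varepsilon$, the observer and input of [1] are
$$\begin{aligned}&\hat u_t=\varepsilon\hat u_{xx}+\lambda\hat u+p_1\tilde y,\qquad \theta_1\hat u_x(0,t)+\theta_2\hat u(0,t)=-\theta_1\bar\lambda\tilde y/2,\\ &\hat u_x(1,t)+q\hat u(1,t)=U_j+\theta_2\bar\lambda\tilde y/2,\qquad U_j=\langle k,\hat u[t_j]\rangle.\end{aligned}\tag{2}$$
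Solutions are the usual variational ones in $C^0(L^2)\cap L^2_{\rm loc}(H^1)$, constructed from one event to the next.

Let $A=\varepsilon\partial_x^2+\lambda$ with the homogeneous boundary conditions of (1). Its eigenvalues are $\mu_n=\lambda-\varepsilon\omega_n^2$, where $(n-1)\pi<\omega_n<n\pi$ and $\omega_{n+1}-\omega_n>\pi/2$. Its orthonormal eigenfunctions $\phi_n$ are multiples of $\cos\omega_nx$ if $\theta_1=1$ and of $\sin\omega_nx$ if $\theta_2=1$. They are uniformly bounded, $\phi_n(1)\ne0$, and $|\phi_n(x_s)|\ge c$.

**Assumption 1.** $r:=q-\bar\lambda/2>\theta_1/2$, and the plant is unstable: $\mu:=\mu_1>0$.

We use two facts from Propositions 1 and 2 of each of [2], [3].

**(F1)** An invertible Volterra transformation with smooth kernel maps $\tilde u$ to a function $\tilde w$ with $\tilde w(x_s,t)=\tilde u(x_s,t)$. If $\xi=0$, then $\tilde w_t=(A-\lambda)\tilde w$.

**(F2)** The gain is $k=rK(1,\cdot)+K_x(1,\cdot)$, where
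$$K(x,y)=-\bar\lambda(\theta_1x+\theta_2y)\frac{I_1\big(\sqrt{\bar\lambda(x^2-y^2)}\big)}{\sqrt{\bar\lambda(x^2-y^2)}}.$$
The map $\mathcal Kv=v-\int_0^xK(x,y)v(y)dy$ is invertible, with inverse kernel $L$. Put $d(t)=U_j-\langle k,\hat u[t]\rangle$. Then $\hat w=\mathcal K\hat u$ satisfies the same condition at $x=0$ as $\hat u$, and for a bounded function $g$,
$$\hat w_t=\varepsilon\hat w_{xx}+g\tilde y,\qquad \hat w_x(1,t)+r\hat w(1,t)=d+\theta_2\bar\lambda\tilde y/2.$$
This calculation holds for an arbitrary signal $\tilde y$. In the collocated case, $p_1=-\varepsilon(qK(1,\cdot)+K_x(1,\cdot))$.

The dynamic variable of [1], driven by the measured output error, obeys
$$\dot m=-\eta m-\rho d^2+\beta_1\|\hat u\|^2+\beta_2\hat u^2(1,t)+\beta_3\tilde y^2. \tag{3}$$

**Assumption 2.** The parameters satisfy $\gamma,\eta>0$, $\sigma\in(0,1)$ and $\beta_i=\alpha_i/(\gamma(1-\sigma))>0$, where
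$$\alpha_1=4\|\varepsilon k''+\varepsilon k(1)k+\lambda k\|^2,\quad \alpha_2=4\varepsilon^2(qk(1)+k'(1))^2,\quad \alpha_3=4\big(\tfrac\lambda2k(x_s)+\langle k,p_1\rangle\big)^2.$$
Moreover $\rho=\varepsilon\kappa_1B/2$, where $B,\kappa_1>0$ and
$$\varepsilon B\Big(\min\Big\{r-\frac{\theta_1}2,\frac12\Big\}-\frac1{2\kappa_1}\Big)>2\beta_1\tilde L^2+2\beta_2+4\beta_2\check L^2. \tag{4}$$
Here $\tilde L=1+(\int_0^1\int_0^xL^2\,dy\,dx)^{1/2}$ and $\check L=\|L(1,\cdot)\|$.

This is implied by Assumption 2 of [1]. Set
$$b=\frac{\varepsilon}{2\kappa_1},\qquad a=1+4\varepsilon^2k^2(1)+\eta,\qquad \Theta(s)=e^{as}+\frac{\gamma\rho}{a}(e^{as}-1).$$
The minimal dwell-time $\tau$ of [1] is the solution of $\Theta(\tau)=1/(1-\sigma)$. The PETC of [1] has period $h\le\tau$ and updates at those multiples of $h$ where $\Theta(h)d^2>\gamma m$.

The STC is $t_{j+1}=t_j+G_j$, where, with $c_0=\gamma\rho/(2\varrho+\eta)$,
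$$G_j=\max\Big\{\tau,\ \frac1{2\varrho+\eta}\ln\frac{\gamma m_+(t_j)+c_0H(t_j)}{(1+c_0)H(t_j)}\Big\},\qquad H(t)=H_1\|\hat u[t]\|^2+H_2e^{-2\sigma^*t}. \tag{5}$$
Writing $m_+$ for $m$ only defines $G_j=\tau$ when $m(t_j)\le0$. If $H(t_j)=0$, we put $G_j=\infty$ when $m(t_j)>0$ and $G_j=\tau$ otherwise.

To specify the constants, let $\psi(s)$ be the plant state at time $s$ for zero initial state and unit input. Put $\Phi(s)v=e^{As}v+\psi(s)\langle k,v\rangle$.

**Assumption 3.** $\varrho\ge\mu$, $H_1>0$, $H_2\ge0$, $0<\sigma^*<\varepsilon\omega_1^2$, and
$$2\langle k,v-\Phi(s)v\rangle^2\le H_1e^{2\varrho s}\|v\|^2\qquad(s\ge0,\ v\in L^2). \tag{6}$$

Since $\|\Phi(s)\|\le Ce^{\mu s}$, every $\varrho\ge\mu$ is allowed if $H_1$ is large enough.

**Remark 1.** The rule of [1] is the case $\theta_2=1$, $\sigma^*\le\varepsilon\pi^2/4$, and
$$\varrho=\lambda+\frac{\|p_1\|^2}2,\qquad H_1=2\|k\|^2\Big(2+\frac{\varepsilon^2\|k\|^2}{\lambda\varrho}\Big).$$
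Its $H_2$ is computed from $\hat u[0]$ and assumed bounds $\Psi_1,\Psi_2>0$ on $\|u[0]\|,\|u_x[0]\|$. It has a positive lower bound independent of the initial data.

These constants satisfy (6) for both sensor locations. Self-adjointness gives $\|I-e^{As}\|\le e^{\varrho s}$. Since $q>\bar\lambda/2$,
$$\tfrac12\tfrac{d}{ds}\|\psi\|^2\le\lambda\|\psi\|^2+\frac{\varepsilon}{4q}\le\varrho\|\psi\|^2+\frac{\varepsilon^2}{2\lambda}.$$
Hence $\|\psi(s)\|^2\le\varepsilon^2e^{2\varrho s}/(2\lambda\varrho)$, and (6) follows.

## III. Global Convergence and Sensitivity to Noise

All results hold for both sensor locations. We write $V=\|u\|^2+\|\hat u\|^2+|m|$.

### A. STC with Exact Measurements

**Proposition 1 (Lower bound on the observer state).** *Let Assumption 1 hold and let $\alpha\in(0,1)$. There is $C_\alpha$ with the following property. If the input is constant and $\xi=0$ on $(t-\tau,t)$, then*
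$$\|\tilde u[t]\|\le C_\alpha\|\hat u[t]\|^\alpha Z^{1-\alpha},\qquad Z=\max_{[t-\tau,t]}(\|u\|+\|\hat u\|). \tag{7}$$

The proof is in Appendix A.

**Theorem 1 (Results without noise).** *Let Assumptions 1–3 hold and let $\xi=0$.*

*R1: For $0<\kappa<\frac12\min\{\eta,b\}$ and $T\ge\tau$ there is $M$, independent of $H_2$, such that*
$$V(t)\le Me^{-2\kappa t}V(0)\qquad(t\ge0). \tag{8}$$
*This holds for all $u[0],\hat u[0]\in L^2$, all $m(0)\in\mathbb R$, and all event sequences with $t_1\le T$ and $\tau\le t_{j+1}-t_j\le G_j$.*

*R2: Fix $m(0)>0$ and $t_1>0$. Suppose that a rule with $t_2=t_1+\mathcal G\big(m(t_1)/\|\hat u[t_1]\|^2\big)$, for any function $\mathcal G$, satisfies (8) with some $M,\kappa>0$ for all initial states. Then, for all large $y$,*
$$\mathcal G(y)\le\frac{\ln y}{2\mu+2\kappa}+C.$$

The proof is in Appendix B.

**Remark 2.** If $H_2>0$, then $G_0$ is bounded in terms of $m(0)/H_2$. So for fixed $m(0)$, R1 makes the convergence estimate of [1, Theorem 3] global, whatever positive numbers are entered as $\Psi_1,\Psi_2$. One may also take $H_2=0$ and $t_1=\tau$. The inequalities $m>0$ and $d^2\le\gamma m$, which [1] proves when its prior bounds are correct, are not asserted here.

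**Remark 3.** Let $0<\kappa<b/2$, and take $H_2=0$, $\varrho=\mu$ and $\eta$ slightly above $2\kappa$. By R1, coefficients arbitrarily close to $1/(2\mu+2\kappa)$ are achieved. By R2, no larger coefficient is.

**Remark 4.** Proposition 1 fails in finite dimensions. If $A$ is a matrix and $\Phi(t_1)$ is invertible, one can choose $\hat u[0]$ so that $\hat u[t_1]=0$ for any prescribed observer error. With $H_2=0$ and $m(t_1)>0$, the controller then never acts again.

### B. STC with Noisy Measurements

Define
$$\vartheta=\frac{2\mu}{2\varrho+\eta}\in(0,1),\qquad \nu^*=\vartheta\max\Big\{\frac{\sigma^*}{1+\vartheta},\ \sigma^*-\frac\eta2\Big\}.$$
Note that $\nu^*<\vartheta\sigma^*<2\nu^*$.

**Theorem 2 (Results with noise).** *Let Assumptions 1–3 hold, fix $H_2>0$ and $m(0)>0$, and let $t_{j+1}=t_j+G_j$.*

*R1: There is $\nu_0>0$ such that, for all $u[0],\hat u[0]\in L^2$ and all $\delta>0$, some noise with $|\xi(t)|\le\delta e^{-\nu_0t}$ gives $\limsup_{t\to\infty}\|u[t]\|=\infty$.*

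*R2: Let $0\le\nu<\nu^*$ and $\delta>0$. The supremum of $\|u[t]\|$ over $t\ge0$ and over all solutions with $\hat u[0]=0$, $\|u[0]\|_{H^1}\le\delta$ and $|\xi(t)|\le\delta e^{-\nu t}$ is infinite.*

*R3: Suppose that either $\nu>\nu^*$ and $\eta\le b$, or $\nu>\vartheta\sigma^*$. For every $R>0$ there are $M,\kappa>0$ such that $V(t)\le Me^{-2\kappa t}$ whenever $V(0)\le R$ and $|\xi(t)|\le Re^{-\nu t}$.*

The proof is in Appendix C. The failures in R1 and R2 occur also for initial states that satisfy the prior bounds of [1].

### C. PETC and Bounded Waiting Times

**Theorem 3 (Input-to-state stability).** *Let Assumptions 1–3 hold and let $m(0)>0$.*

*R1: Use either the PETC or the capped rule $t_{j+1}=t_j+\min\{G_j,T\}$ with $T\ge\tau$. For $0<\kappa<\frac12\min\{\eta,b\}$ there is $M$ such that every solution satisfies*
$$V(t)\le M\Big(e^{-2\kappa t}V(0)+\int_0^te^{-2\kappa(t-s)}\xi^2(s)ds\Big).$$

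*R2: Consider any rule that determines $t_{j+1}$ from the controller's initial state and the measurements on $[0,t_j]$. If $\|u[t]\|\le M(V(0)^{1/2}+\|\xi\|_\infty)$ for all solutions, then along every solution with bounded noise*
$$t_{j+1}-t_j\le\mu^{-1}\ln\big(M(1+|\phi_1(x_s)|)\big).$$

The proof is in Appendix D.

## IV. Numerical Example

We evaluate the formulas for the STC example of [1]. The values are rounded and are not used in the proofs. There $\theta_2=1$, $\varepsilon=0.001$, $\lambda=0.01$, $q=5.1$, $\eta=10^{-6}$, $\kappa_1=25$ and $\sigma^*=\varepsilon\pi^2/4$. These give $\mu\approx2.9\times10^{-3}$, $\varrho\approx1.06\times10^{-2}$ and $\vartheta\approx0.27$.

Since $\eta\le b=2\times10^{-5}$, the threshold in Theorem 2 is exact, and $\nu^*\approx6.8\times10^{-4}\,\mathrm{s}^{-1}$. The coefficient of the logarithm in (5) is about $47$ s. Theorem 1 allows it to be raised to about $171$ s, with $H_1$ adjusted to satisfy (6), and excludes any value of at least $1/(2\mu)$ when $H_2=0$.

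## V. Conclusions

For unstable plants and exact measurements, the STC of [1] is global and extends to anti-collocated sensing. For small decay rates, its logarithmic waiting time can be lengthened up to the limit set by the unstable mode. The result cannot be strengthened to robustness against arbitrary vanishing noise, whereas the PETC and the capped STC are input-to-state stable. For $\eta>b$, we have located the critical noise decay rate only within $[\nu^*,\vartheta\sigma^*]$.

## Appendix

### A. Proof of Proposition 1

Let $U$ be the constant input. Since $\psi(\tau)U=u[t]-e^{A\tau}u[t-\tau]$ and $\psi(\tau)\neq0$,
$$|U|\le CZ. \tag{9}$$
The coefficients $\hat u_n=\langle\hat u,\phi_n\rangle$ satisfy
$$\dot{\hat u}_n=\mu_n\hat u_n+\varepsilon\phi_n(1)U+\ell_n\tilde y,\qquad \ell_n=\langle p_1,\phi_n\rangle+\tfrac\lambda2\phi_n(x_s). \tag{10}$$
As $\langle p_1,\phi_n\rangle\to0$, we have $c\le|\ell_n|\le C$ for large $n$. Below, $N$ is any integer above a fixed large $N_0$, and constants do not depend on $N$.

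*Step 1: Reduction to a rational function.* By (F1), for $0\le s<\tau$,
$$\tilde y(t-s)=\sum_iy_ie^{\varepsilon\omega_i^2s},\qquad y_i=\langle\tilde w[t],\phi_i\rangle\phi_i(x_s),\qquad |y_i|\le CZe^{-\varepsilon\omega_i^2\tau}.$$
With $y_*=\max_{i\le N}|y_i|$, this gives
$$\|\tilde u[t]\|\le C\sqrt N\,y_*+CZe^{-cN^2}. \tag{11}$$

For $n\ge2N$ put $\zeta_n=(\omega_n^2-\bar\lambda)^{1/2}$, so that $\mu_n=-\varepsilon\zeta_n^2$ and $\zeta_n^2-\omega_N^2\ge N^2$. Integrate (10) over $[t-\tau,t]$. The $i$th term of $\tilde y$ contributes $\ell_n$ times
$$y_i\int_0^\tau e^{-\varepsilon(\zeta_n^2-\omega_i^2)s}ds.$$
For $i\le N$, this equals $y_i/(\varepsilon(\zeta_n^2-\omega_i^2))+O(Ze^{-cN^2})$. For $i>N$, it is $O(Ze^{-cN^2}\omega_i^{-2})$, because
$$\zeta_n^2s+\omega_i^2(\tau-s)\ge\tfrac12N^2\tau+\tfrac12\omega_i^2(\tau-s).$$
Define $\mathcal R(X)=\sum_{i\le N}y_i/(X-\omega_i^2)$. Summing the contributions yields
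$$\Big|\frac{\phi_n(1)U}{\zeta_n^2}+\frac{\ell_n}{\varepsilon}\mathcal R(\zeta_n^2)\Big|\le D:=\|\hat u[t]\|+CZe^{-cN^2}\qquad(n\ge2N). \tag{12}$$

*Step 2: Recovery of the residues.* The polynomial $\mathcal R(X)\prod_{i\le N}(X-\omega_i^2)$ has degree below $N$. The points $\omega_i^2$ $(i\le N)$ and $\zeta_n^2$ $(2N\le n<3N)$ have mutual distances between $1$ and $CN^2$. Lagrange interpolation at the $\zeta_n^2$, evaluated at the $\omega_i^2$, therefore gives
$$y_*\le N^{CN}(D+|U|). \tag{13}$$

*Step 3: Recovery of $U$ under collocated sensing.* Here the input and the output injection act at the same boundary, so we must exclude their cancellation in (12).

The kernel equations give $(\mathcal Kv)''=\mathcal K(v''+\bar\lambda v)$ when $v(0)=0$. Thus $\mathcal K$ maps $v=\sin(\omega_nx)/\omega_n$ to $w=\sin(\zeta_nx)/\zeta_n$. Using $v'(1)+qv(1)=0$, $K(1,1)=-\bar\lambda/2$ and the formula for $p_1$, we get
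$$w'(1)+qw(1)=\bar\lambda v(1)/2+\langle p_1,v\rangle/\varepsilon.$$
Consequently
$$\frac{\ell_n}{\varepsilon\phi_n(1)}=\frac{\omega_n}{\sin\omega_n}\Big(\cos\zeta_n+q\frac{\sin\zeta_n}{\zeta_n}\Big).$$
Put $z_n=\omega_n-\zeta_n=\bar\lambda/(\omega_n+\zeta_n)$. Since $\omega_n\cot\omega_n=-q$, the addition formulas show that the right side equals $\Lambda(z_n)$, where
$$\Lambda(z)=\frac{qz}{\zeta}\cos z+\Big(\omega+\frac{q^2}{\zeta}\Big)\sin z,\qquad \omega=\frac{\bar\lambda+z^2}{2z},\quad \zeta=\frac{\bar\lambda-z^2}{2z}.$$
The function $(\bar\lambda-z^2)\Lambda(z)$ is entire. With $\pi_i(z)=(\bar\lambda-z^2)^2-4\omega_i^2z^2$, so is
$$F(z)=\Big(U+(\bar\lambda-z^2)^2\Lambda(z)\sum_{i\le N}\frac{y_i}{\pi_i(z)}\Big)\prod_{i\le N}\pi_i(z).$$
Let $z_*=\sqrt{\bar\lambda}$. The first factor of $F$ equals $U+\zeta^2\Lambda\,\mathcal R(\zeta^2)$. From (12) and the definition of $F$,
$$|F(z_n)|\le n^2N^{CN}D,\qquad \max_{|z|=3z_*}|F|\le N^{CN}(|U|+y_*),\qquad |F(z_*)|\ge c^N|U|.$$

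Interpolate $F$ at the $N'=\lceil N^{3/2}\rceil$ nodes $z_n$ with $2N\le n<2N+N'$. They lie in $(0,z_*)$ and are at least $c/N'^2$ apart. The value of the interpolant at $z_*$ is thus at most $N'^{\,CN'}D$ in modulus. By Hermite's contour formula on $|z|=3z_*$, the remainder at $z_*$ is at most $\frac32\,2^{-N'}\max_{|z|=3z_*}|F|$. Together with (13), this gives
$$|U|\le N'^{\,CN'}D+2^{-N'}N^{CN}(|U|+D).$$
For $N_0$ large, $2^{-N'}N^{CN}\le\frac12$. Hence $|U|\le e^{CN^{7/4}}D$.

*Step 4: Choice of $N$.* Put $Y=\|\hat u[t]\|+\theta_1|U|\le CZ$. For either sensor location, (11), (13) and Step 3 give
$$\|\tilde u[t]\|\le e^{CN^{7/4}}\big(Y+Ze^{-cN^2}\big).$$
If $Y=0$, let $N\to\infty$. Otherwise take the least admissible $N$ with $Ze^{-cN^2}\le Y$. Then $N^2\le C+C(\ln(Z/Y))_+$, so
$$\|\tilde u[t]\|\le C_\alpha Y^\alpha Z^{1-\alpha}\quad\text{for every }\alpha\in(0,1). \tag{14}$$
This is (7) in the collocated case.

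*Step 5: Recovery of $U$ under anti-collocated sensing.* The $n$th coefficient of $u_t[t^-]$ is
$$e^{\mu_n\tau}\big(\mu_n\langle u[t-\tau],\phi_n\rangle+\varepsilon\phi_n(1)U\big).$$
Hence every Sobolev norm of $u_t[t^-]$ is $O(Z)$. The same holds for $u[t]$, by $\varepsilon u_{xx}=u_t-\lambda u$, and for $\tilde u[t]$, by (F1). Since $U=\hat u_x(1,t)+q\hat u(1,t)$, Sobolev interpolation gives, for every integer $p>2$,
$$Y\le C\|\hat u[t]\|_{H^2}\le C_p\|\hat u[t]\|^{1-2/p}Z^{2/p}.$$
Substituting into (14) proves (7). ∎

### B. Proof of Theorem 1

We begin with three lemmas, all of which allow noise. The first is a form of [1, Lemma 2] that retains a positive remainder. Put $S=\alpha_1\|\hat u\|^2+\alpha_2\hat u^2(1,\cdot)+\alpha_3\tilde y^2$.

**Lemma 1.** *If $0<t-t'\le\tau$ and $(t',t)$ contains no event, then*
$$\begin{aligned}\gamma m(t)-d^2(t^-)\ge{}&e^{-\eta(t-t')}\big(\gamma m(t')-\Theta(t-t')d^2(t')\big)\\&+\int_{t'}^te^{-\eta(t-s)}\big(\Theta(\tau)-\Theta(t-s)\big)S(s)ds.\end{aligned}$$

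*Proof.* Integration by parts in (2) gives
$$\dot d=-\varepsilon k(1)d-\langle\varepsilon k''+\varepsilon k(1)k+\lambda k,\hat u\rangle+\varepsilon(qk(1)+k'(1))\hat u(1,t)-\big(\tfrac\lambda2k(x_s)+\langle k,p_1\rangle\big)\tilde y.$$
Thus $(d^2)'\le d^2+\dot d^2\le(a-\eta)d^2+S$, and
$$e^{\eta t}d^2(t^-)\le e^{a(t-t')}e^{\eta t'}d^2(t')+\int_{t'}^te^{a(t-s)}e^{\eta s}S(s)ds.$$
Insert this bound into $(\gamma e^{\eta t}m)'=e^{\eta t}(\Theta(\tau)S-\gamma\rho d^2)$ and integrate. Subtracting the same bound from the result gives the claim. ∎

**Lemma 2.** *Let $E=\frac B2\|\hat w\|^2$. For any Zeno-free event sequence,*
$$(E+m)'\le-bE-\eta m+C\tilde y^2. \tag{15}$$
*For $0\le\kappa<\varepsilon\omega_1^2$,*
$$e^{2\kappa t}\|\tilde u[t]\|^2+\int_0^te^{2\kappa s}\tilde y^2ds\le C\Big(\|\tilde u[0]\|^2+\int_0^te^{2\kappa s}\xi^2ds\Big). \tag{16}$$
*For $0\le\kappa<\frac12\min\{\eta,b\}$,*
$$e^{2\kappa t}V(t)\le C\Big(V(0)+\int_0^te^{2\kappa s}\xi^2ds+\sup_{s\le t}e^{2\kappa s}m_-(s)\Big). \tag{17}$$

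*Proof.* We follow the Lyapunov calculation of [2] without assuming $m\ge0$. Use (F2), (3) and the inequalities
$$\|\hat u\|\le\tilde L\|\hat w\|,\qquad \hat u^2(1)\le2\hat w^2(1)+2\check L^2\|\hat w\|^2,\qquad \varepsilon Bd\hat w(1)\le\rho d^2+\frac{\varepsilon B}{2\kappa_1}\hat w^2(1).$$
They give $(E+m)'\le-\eta m-Q+C|\tilde y|\|\hat w\|_{H^1}+\beta_3\tilde y^2$, where
$$Q=\varepsilon B\|\hat w_x\|^2+\Big(\varepsilon B\Big(r-\frac1{2\kappa_1}\Big)-2\beta_2\Big)\hat w^2(1)-(\beta_1\tilde L^2+2\beta_2\check L^2)\|\hat w\|^2.$$
Apply the Poincaré inequality $\|\hat w_x\|^2\ge\frac14\|\hat w\|^2-\frac{\theta_1}2\hat w^2(1)$. By (4), the resulting coefficient of $\hat w^2(1)$ is positive and that of $\|\hat w\|^2$ exceeds $bB/2$. Both inequalities are strict, so a small part of $\|\hat w_x\|^2$ can be retained, and $Q\ge bE+c\|\hat w\|_{H^1}^2$. Young's inequality gives (15).

With noise, the transformation in (F1) produces a bounded in-domain source proportional to $\xi$ and a boundary flux proportional to $\xi$ at $x_s$. Therefore
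$$\tfrac12(\|\tilde w\|^2)'\le-\varepsilon\big(\|\tilde w_x\|^2+q\tilde w^2(1)\big)+C|\xi|\|\tilde w\|_{H^1}.$$
The form in parentheses is coercive in $H^1$ and at least $\omega_1^2\|\tilde w\|^2$. Hence $(\|\tilde w\|^2)'\le-2\kappa\|\tilde w\|^2-c\|\tilde w\|_{H^1}^2+C\xi^2$, which gives (16).

Finally, (4) implies $\kappa_1>1$, and the Poincaré inequality implies $\omega_1^2\ge\frac14$. So $b/2<\varepsilon\omega_1^2$. By (15),
$$(E+m)'\le-\min\{\eta,b\}(E+m)+\eta m_-+C\tilde y^2.$$
Integrating, and using (16) and $E+|m|=E+m+2m_-$, proves (17). ∎

Suppose now that $\tau\le t_{j+1}-t_j\le G_j$. Call the $j$th interval *short* if its length is $\tau$, and *long* otherwise. On a long interval, (5) gives $m(t_j)>0$ and
$$e^{(2\varrho+\eta)G_j}\le\gamma m(t_j)/H(t_j). \tag{18}$$

**Lemma 3.** *On a short interval, $m_-(t)\le e^{-\eta(t-t_j)}m_-(t_j)$. On a long interval,*
$$m_-(t)\le Ce^{2\mu(t-t_j)}\max_{[t_j,t]}\|\tilde u\|^2. \tag{19}$$

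*Proof.* The first claim is Lemma 1 with $d(t_j)=0$. For the second, put $s=t-t_j$. The plant equation gives
$$\hat u[t]=\Phi(s)\hat u[t_j]+e^{As}\tilde u[t_j]-\tilde u[t].$$
By (6), $d^2(t)\le H(t_j)e^{2\varrho s}+Ce^{2\mu s}\max_{[t_j,t]}\|\tilde u\|^2$. For $s\le G_j$, (5) implies
$$\rho H(t_j)\int_0^se^{(2\varrho+\eta)s'}ds'\le m(t_j).$$
Integrating $\dot m\ge-\eta m-\rho d^2$ now gives (19). ∎

*Proof of R1.* Fix a finite horizon, and let $X$ be the maximum of $e^{2\kappa t}V(t)$ on it. Since $\varrho\ge\mu$ and $2\kappa<\eta$,
$$\chi:=\frac{2\mu+2\kappa}{2\varrho+\eta}<1.$$
Choose $\alpha\in(\chi,1)$ and put $p=\chi/\alpha<1$.

Consider a long interval with $j\ge1$. The input is constant on $(t_j-\tau,t_j)$, so Proposition 1 applies at $t_j$. If $\hat u[t_j]=0$, then $\tilde u[t_j]=0$, and $m_-=0$ on the interval by (F1) and (19). Otherwise (F1), (18) and (19) give
$$e^{2\kappa t}m_-(t)\le Ce^{2\kappa t_j}m(t_j)^\chi\,\frac{\|\tilde u[t_j]\|^2}{\|\hat u[t_j]\|^{2\chi}}.$$
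By (7), $\|\tilde u[t_j]\|^{2p}\le C\|\hat u[t_j]\|^{2\chi}Z^{2(p-\chi)}$, which cancels the denominator. Using also (16), we obtain
$$e^{2\kappa t}m_-(t)\le Ce^{2\kappa t_j}m(t_j)^\chi Z^{2(p-\chi)}\|\tilde u[t_j]\|^{2(1-p)}\le CX^pV(0)^{1-p}.$$

On the first interval, Lemma 3 and $t_1\le T$ give $e^{2\kappa t}m_-\le CV(0)$. On a short interval, $e^{2\kappa t}m_-$ does not exceed its value at the left endpoint. Thus (17) yields
$$X\le CV(0)+CX^pV(0)^{1-p}.$$
Young's inequality gives $X\le MV(0)$, with $M$ independent of the horizon and of $H_2$.

*Proof of R2.* Put $v^*=\phi_1+c_1k$, where $c_1=\varepsilon\phi_1(1)/\mu\ne0$. The first modal equation gives
$$\langle\Phi(s)v,\phi_1\rangle=e^{\mu s}\langle v,v^*\rangle-c_1\langle k,v\rangle. \tag{20}$$

There is $v$ with $\langle\Phi(t_1)v,v^*\rangle\neq0$. Otherwise, taking $v=\phi_n$ with $n\ge2$ would give
$$\langle k,\phi_n\rangle\big(c_1e^{\mu_nt_1}+\langle\psi(t_1),v^*\rangle\big)=0.$$
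Then $k$ would be a finite sum of eigenfunctions, contradicting $\alpha_2>0$.

Take $u[0]=\hat u[0]=\delta v$ with $0<\delta\le1$. Then $\tilde u=0$, and
$$y=m(t_1)/\|\hat u[t_1]\|^2=c_2\delta^{-2}+c_3,\qquad c_2>0.$$
This takes every large value. By (8) and (20), $\delta e^{\mu s}\le Ce^{-\kappa s}$ for all sufficiently large $s\le\mathcal G(y)$, uniformly in $\delta$. Taking logarithms proves R2. ∎

### C. Proof of Theorem 2

*An invisible burst.* Since $\sum_n(1+|\mu_n|)^{-1}<\infty$, the exponentials $e^{\mu_ns}$ do not span a dense subspace of $L^2(0,\tau/2)$. This is the finite-interval Müntz theorem; see [15]. Take a nonzero function orthogonal to all of them, convolve it with the indicator of $(0,\tau/2)$, and reverse time. The result is a continuous $f\not\equiv0$ on $[0,\tau]$ with
$$\int_0^\tau e^{\mu_n(\tau-s)}f(s)ds=0\quad\text{for all }n.$$
By (10), the response of the observer to the output error $f$ is
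$$W[s]=\sum_n\ell_n\phi_n\int_0^se^{\mu_n(s-s')}f(s')ds'.$$
The series converges uniformly. Moreover $W\not\equiv0$ and $W[0]=W[\tau]=0$. Extend $f$ and $W$ by zero to $s<0$.

*The construction.* Let $(u^\circ,\hat u^\circ,m^\circ)$ be a noise-free solution starting at an event time $t_i$, with holding error $d^\circ$. Let $t_J$ be one of its later events. For $\Delta>0$ and $t\in[t_i,t_J]$, put $s=t-t_J+\tau$ and
$$\begin{aligned}u&=u^\circ+\Delta e^{\mu(t-t_J)}\phi_1,\qquad \hat u=\hat u^\circ+\Delta W[s],\\ \xi&=\Delta\big(f(s)+W(x_s,s)-e^{\mu(t-t_J)}\phi_1(x_s)\big).\end{aligned}\tag{21}$$
The output error is then that of the noise-free solution plus $\Delta f(s)$. The controller's state is unchanged up to time $t_J-\tau\ge t_{J-1}$. Hence the inputs before $t_J$ and the events through $t_J$ are unchanged, and (21) solves the noisy closed loop. Set $\xi=0$ on $(t_J,t_{J+1})$.

Take $\Delta=\delta'e^{-\nu t_J}$ with a fixed small $\delta'\in(0,1)$. Then $|\xi(t)|\le C\Delta\le\delta e^{-\nu t}$ on $[t_i,t_J]$. Let
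$$Z^\circ=\max_{[t_J-\tau,t_J]}(\|u^\circ\|+\|\hat u^\circ\|).$$
By (9), $|d^\circ(t_J-\tau)|\le CZ^\circ$. Lemma 1 and $S\ge\alpha_1(\frac12\Delta^2\|W\|^2-\|\hat u^\circ\|^2)$ give
$$m(t_J)\ge e^{-\eta\tau}m^\circ(t_J-\tau)+c\Delta^2-C(Z^\circ)^2. \tag{22}$$
On the other hand $\hat u[t_J]=\hat u^\circ[t_J]$, so $|U_J|\le CZ^\circ$. The first modal equation and (5) give
$$\|u[t_{J+1}]\|\ge(\Delta-CZ^\circ)e^{\mu G_J},\qquad e^{\mu G_J}\ge c\Big(\frac{m_+(t_J)}{H(t_J)}\Big)^{\vartheta/2}. \tag{23}$$

*Proof of R1.* Fix $0<\kappa<\min\{\eta/2,b/2,\sigma^*\}$ and $0<\nu=\nu_0<\vartheta\kappa/(1+\vartheta)$. Suppose the noise has been defined up to an event $t_i$. Constants in this step may depend on that finite past and on $\delta$.

For $\varsigma\in[0,1]$, consider the noise-free solution that starts at $t_i$ from $(u[t_i]-\varsigma\phi_1,\hat u[t_i],m(t_i))$. Its first waiting time does not depend on $\varsigma$. By Theorem 1, it satisfies $V\le Ce^{-2\kappa t}$ uniformly in $\varsigma$.

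Since $H_2>0$, the rule (5) is continuous in its arguments. By induction, each event time $t_J(\varsigma)$ is continuous in $\varsigma$. The intermediate value theorem therefore provides $\varsigma$ with
$$\varsigma e^{\mu(t_J(\varsigma)-t_i)}=\delta'e^{-\nu_0t_J(\varsigma)}.$$
Use this solution in (21), which then continues the given trajectory from $t_i$.

We have $Z^\circ\le Ce^{-\kappa t_J}$ and $H(t_J)\le Ce^{-2\kappa t_J}$, and $t_J\ge J\tau$. For large $J$, (22) gives $m(t_J)\ge c\Delta^2$, and (23) gives
$$\|u[t_{J+1}]\|\ge c\,e^{(\vartheta\kappa-(1+\vartheta)\nu_0)t_J}.$$
This exceeds any prescribed number when $J$ is large. Starting at $t_0=0$ and repeating with the targets $1,2,3,\dots$ defines a single noise with the required properties.

*Proof of R2.* Take $t_i=0$, $u^\circ=\hat u^\circ=0$ and $m^\circ=m(0)e^{-\eta t}$. Then $u[0]=\Delta e^{-\mu t_J}\phi_1$ has $H^1$ norm at most $\delta$ if $\delta'$ is small. Also $Z^\circ=0$ and $H(t_J)=H_2e^{-2\sigma^*t_J}$. By (22) and (23), with $c$ independent of $J$,
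$$\|u[t_{J+1}]\|\ge c\exp\Big(\big[\vartheta(\sigma^*-\min\{\nu,\eta/2\})-\nu\big]t_J\Big). \tag{24}$$
The bracket is positive for $\nu<\nu^*$ and negative for $\nu>\nu^*$. Let $J\to\infty$.

*Proof of R3.* Constants may now depend on $R$ and on a positive lower bound for $H_2$. Choose $\nu'<\min\{\nu,\sigma^*\}$ with $\nu'>\nu^*$ in the first case and $\nu'>\vartheta\sigma^*$ in the second. By (16), both $e^{2\nu't}\|\tilde u[t]\|^2$ and $\int_0^\infty e^{2\nu's}\tilde y^2ds$ are at most $C$. On long intervals, (18) and (19) then give
$$m_-(t)\le Cm(t_j)^\vartheta e^{2(\vartheta\sigma^*-\nu')t_j}. \tag{25}$$

In the first case, (15) gives $(E+m)'\le-\eta(E+m)+C\tilde y^2$. Hence $m(t)\le Ce^{-2\min\{\nu',\eta/2\}t}$. The resulting exponent in (25) is twice the bracket of (24) at $\nu'$, which is negative.

In the second case, let $X$ be the maximum of $|m|$ on a finite horizon. Lemma 3, (25), and (17) with $\kappa=0$ give $X\le C+CX^\vartheta$. Hence $m\le C$, and the exponent in (25) is again negative.

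In both cases, on long intervals $m_-(t)\le Ce^{-ct_j}$, and $t_{j+1}\le C(1+t_j)$ by (18). So $m_-(t)\le Ce^{-2\kappa t}$ there, for some small $\kappa>0$. Lemma 3 extends this bound to the short intervals, and (17) completes the proof. ∎

### D. Proof of Theorem 3

*Proof of R1.* Under the PETC, suppose $m\ge0$ at a clock time. After the possible update, $\gamma m\ge\Theta(h)d^2$. Lemma 1 then gives $\gamma m\ge d^2$ until the next clock time. By induction $m_-\equiv0$, and (17) is the claim.

Under the capped rule, Lemma 3 gives
$$\sup_{s\le t}e^{2\kappa s}m_-(s)\le Ce^{2(\mu+\kappa)T}\sup_{s\le t}e^{2\kappa s}\|\tilde u[s]\|^2.$$
Now apply (16) and (17).

*Proof of R2.* Given a solution and an event $t_j$, add $\Delta e^{-\mu t_j}\phi_1$ to $u[0]$, and subtract $\Delta e^{\mu(t-t_j)}\phi_1(x_s)$ from the noise on $[0,t_j]$. The measurements on $[0,t_j]$ are unchanged, and hence so are $U_0,\dots,U_j$ and $t_{j+1}$. Up to time $t_{j+1}$, the plant state changes by $\Delta e^{\mu(t-t_j)}\phi_1$. Divide the assumed estimate by $\Delta$ and let $\Delta\to\infty$. This gives $e^{\mu(t-t_j)}\le M(1+|\phi_1(x_s)|)$ for all $t\in[t_j,t_{j+1})$. ∎
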